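\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{One Slice at a Time: The Exact Error of a Piecewise-Linear Approximation of the Bilinear Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product of two bounded variables can enter a mixed-integer linear program once it is replaced by a continuous piecewise linear (CPWL) function. Ploussard, Usis, Iwakin, and Pavi\v{c}evi\'c recently proposed such a function $g_n$ and showed that it approximates $xy$ on the unit square with maximum error $1/(16n^2)$ and average error $1/(48n^2)$. In this paper, we give a simpler proof of their theorem, in which $g_n$ is never computed. First, we observe that every vertical slice of the absolute error over a grid cell is a triangle of known height. Second, we read the maximum error from the heights of these triangles and the average error from their areas. Finally, we recover the resulting guarantees for arbitrary variable bounds and for bilinear objective functions.
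\end{abstract}

\section{Introduction}

Continuous piecewise linear (CPWL) approximation makes bilinear models accessible to mixed-integer linear programming solvers, at the price of an error that must be quantified. Ploussard et al.\ \cite{PUIP} interpolate $xy$ on a triangulation of $[0,1]^2$ with $4n^2$ pieces. Their main theorem \cite[Theorem 1]{PUIP} gives the exact maximum and average error of the interpolant $g_n$, and their other three theorems are deduced from it.

The maximum error of such interpolants has been studied extensively, both in the plane \cite{PKHJS,ARW,BHH} and on rectangles \cite{BBHK}. This literature rests on the facts that $xy$ is affine along axis-parallel lines, that the error along an edge is a parabola, and that the largest error over a triangle occurs on an edge. We borrow the first two of these observations. A second line of work concerns the McCormick envelopes \cite{McC}. On a rectangle of area $A$, they deviate from $xy$ by at most $A/4$ and enclose a volume of $A^2/6$; see \cite{Lin} and \cite[Sections 5.1 and 5.2]{BBBHH}. Computing a volume from parallel slices is Cavalieri's method, and its use here is close to the classical argument that a hyperbolic paraboloid through four edges of a tetrahedron bisects it.

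The available routes to the theorem treat its two constants as separate problems. The proof in \cite{PUIP} derives the equation of each linear piece, and then solves a maximization problem and an integration problem, each in two variables. The reduction to edges yields only the maximum. The McCormick formulas could yield both constants, but one would first have to identify $g_n$ locally with an envelope, and the two calculations would then merely be quoted.

Here, we obtain both constants from one observation about a function of one variable. The contributions are the following:
\begin{itemize}
\item First, we determine the vertical slices of the error from the interpolation property alone, with no formula for $g_n$.
\item Second, we deduce the theorem for every $n$ from the height and the area of a triangle. Boundary pieces need no separate treatment, and no result from the literature is invoked.
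\end{itemize}

Section~\ref{sec:cpwl} recalls the construction of $g_n$ and contains the whole proof. Section~\ref{sec:ext} derives the remaining error guarantees of \cite{PUIP}, and Section~\ref{sec:concl} concludes.

\section{CPWL approximation of the unit bilinear term}
\label{sec:cpwl}

In this section, we describe the triangulation of \cite{PUIP} and then calculate the error of the associated interpolant.

\subsection{Definition of the CPWL function}

Let $f(x,y)=xy$, let $n\geq 1$ be an integer, and let $\rho=1/(2n)$. The lines $x\in\rho\mathbb{Z}$ and $y\in\rho\mathbb{Z}$ divide $[0,1]^2$ into squares of side $\rho$, which we call \emph{cells}. The interpolation points of \cite{PUIP} are every other node of this grid:
\[
S_n=\{(i\rho,l\rho) : i,l\in\{0,\dots,2n\},\ i+l \text{ even}\}.
\]
(The indices $j,k$ of \cite{PUIP} correspond to $i=j+k-n$ and $l=j-k+n$.) The lines of slope $\pm1$ through these points divide $[0,1]^2$ into tilted squares and, along the boundary, halves of tilted squares. Splitting each full square along a diagonal gives a triangulation with vertex set $S_n$. Everything below holds whichever diagonals are chosen.

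\begin{definition}[\cite{PUIP}]
The function $g_n:[0,1]^2\to\mathbb{R}$ is affine on each triangle and equal to $f$ on $S_n$. Its error is $E=f-g_n$.
\end{definition}

Each triangle is right isosceles, with a horizontal or vertical hypotenuse of length $2\rho$. The hypotenuses and the altitudes drawn to them make up the diagonals of the tilted squares, that is, the grid lines (Figure~\ref{fig:slice}). Thus, each side of a cell is half of a hypotenuse or an altitude. The only edge that crosses a cell is the diagonal joining its two corners in $S_n$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.8,font=\small]
\fill[gray!30] (0,0) rectangle (1,1);
\draw[dashed,gray] (0,0) grid (4,4);
\draw (0,0)--(4,4) (0,4)--(4,0) (2,0)--(4,2)--(2,4)--(0,2)--cycle;
\foreach \i in {0,2,4} \foreach \j in {0,2,4} \fill (\i,\j) circle (2pt);
\foreach \i in {1,3} \foreach \j in {1,3} \fill (\i,\j) circle (2pt);
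\begin{scope}[shift={(6,0.5)}]
\filldraw[fill=gray!30,dashed] (0,0) rectangle (3,3);
\draw (0,0)--(3,3);
\fill (0,0) circle (2pt) (3,3) circle (2pt);
\draw[very thick] (1,0) node[below]{$x=a+t$}--(1,3);
\end{scope}
\begin{scope}[shift={(11,0.5)}]
\draw (0,0) node[below]{$b$}--(4.5,0) node[below]{$b+\rho$};
\draw[very thick] (0,0)--(1.5,2.5)--(4.5,0);
\draw[dotted] (1.5,0)--(1.5,2.5) node[above]{$t(\rho-t)$};
\end{scope}
\end{tikzpicture}
\caption{Left: $S_n$, the slanted edges, and the cells ($n=2$). Center: a vertical segment across a cell. Right: $|E|$ along this segment}
\label{fig:slice}
\end{figure}

\subsection{Approximation error}

\begin{lemma}
\label{lem:slice}
Let $[a,a+\rho]\times[b,b+\rho]$ be a cell, and let $0\leq t\leq\rho$. The region under the graph of $y\mapsto|E(a+t,y)|$, $b\le y\le b+\rho$, is a triangle with base $\rho$ and height $t(\rho-t)$.
\end{lemma}

\begin{proof}
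Since $xy$ is affine in each variable, $E$ is affine on every horizontal or vertical segment contained in a piece of the triangulation. It vanishes at the vertices, hence on the hypotenuses, hence on the altitudes. Therefore, $E=0$ on the sides of the cell. This also settles the cases $t=0$ and $t=\rho$.

Along the edge that crosses the cell, $y=\pm x+\text{constant}$. There, $E$ is a quadratic in $x$ with leading coefficient $\pm1$ and roots $a$ and $a+\rho$, so $|E|=t(\rho-t)$ at $x=a+t$.

On the vertical segment $x=a+t$, the function $|E|$ thus rises linearly from $0$ at the bottom of the cell to $t(\rho-t)$ at this edge, and falls linearly to $0$ at the top.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{PUIP}}]
\label{th:main}
For every $n\geq1$, the maximum of $|f-g_n|$ over $[0,1]^2$ is $1/(16n^2)$, and its average is $1/(48n^2)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slice}, the maximum and the average of $|E|$ over any cell are
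\[
\max_{0\leq t\leq\rho}t(\rho-t)=\frac{\rho^2}{4}
\qquad\text{and}\qquad
\frac{1}{\rho^2}\int_0^\rho\frac{\rho}{2}\,t(\rho-t)\,dt=\frac{\rho^2}{12}.
\]
The cells tile $[0,1]^2$, and $\rho^2=1/(4n^2)$.
\end{proof}

\begin{remark}
The proof explains why the average error is one third of the maximum. The mean height of a triangle is $1/2$ of its peak, and that of a parabolic arch is $2/3$ of its peak.
\end{remark}

Table~\ref{tab:compare} compares the two proofs. The boundary domains in \cite{PUIP} are half-squares, whereas the two lemmas there concern full squares. A symmetry argument, left implicit in that paper, bridges the difference. The question does not arise here because every cell is complete.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs of Theorem~\ref{th:main}}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Proof in \cite{PUIP}} & \textbf{Present proof}\\
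\midrule
Co-planarity of adjacent pieces & Vector calculation (supplement) & Not needed\\
Equation of each piece & Cross product (supplement) & Not needed\\
Shape of the error & Factorization and translation & Triangular slices\\
Maximum error & Hessian test, boundary search & Height of a slice\\
Average error & Symmetry, double integral & Area of a slice\\
Boundary pieces & Symmetry (implicit) & No special case\\
\bottomrule
\end{tabular}
\end{table}

\section{Consequences for bilinear programs}
\label{sec:ext}

For completeness, this section recovers Theorems 2--4 of \cite{PUIP}. The deductions follow that paper, and we claim no novelty for them.

\subsection{Extension to arbitrary bounds}

Let $X=\underline{X}+\Delta_X x$ and $Y=\underline{Y}+\Delta_Y y$, where $\Delta_X,\Delta_Y>0$ and $(x,y)\in[0,1]^2$. On this box, $XY$ is approximated by
\[
G_n(X,Y)=\underline{X}\,\underline{Y}+\underline{Y}\Delta_X x+\underline{X}\Delta_Y y+\Delta_X\Delta_Y\,g_n(x,y).
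\]

\begin{corollary}
\label{cor:box}
Over the box, $|XY-G_n(X,Y)|$ has maximum $\Delta_X\Delta_Y/(16n^2)$ and average $\Delta_X\Delta_Y/(48n^2)$.
\end{corollary}

\begin{proof}
We have $XY-G_n(X,Y)=\Delta_X\Delta_Y E(x,y)$, and an invertible affine change of variables preserves maxima and averages.
\end{proof}

\begin{remark}
The words ``average'' and ``maximum'' are interchanged in the statement of \cite[Theorem 2]{PUIP}. Corollary~\ref{cor:box} gives the intended order.
\end{remark}

\subsection{Quality of the CPWL solution}

Consider maximizing $F=\sum_{t=1}^T w_tX_tY_t$ over a nonempty feasible set on which each $(X_t,Y_t)$ lies in a box with sides $\Delta_{X_t}$ and $\Delta_{Y_t}$. The sequentially coupled bilinear programs of \cite{PUIP} are of this type. Let $F_n$ be the objective obtained by replacing each product with its approximation $G_n$, and let
\[
\varepsilon_n=\frac{1}{16n^2}\sum_{t=1}^T|w_t|\,\Delta_{X_t}\Delta_{Y_t}.
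\]

\begin{corollary}
Every feasible solution $s$ satisfies $|F(s)-F_n(s)|\leq\varepsilon_n$. If $U$ is an upper bound for $F_n$ on the feasible set, then
\[
\sup F-F(s)\leq U-F_n(s)+2\varepsilon_n.
\]
\end{corollary}

\begin{proof}
The first claim follows from Corollary~\ref{cor:box} and the triangle inequality. It gives $\sup F\leq U+\varepsilon_n$ and $F(s)\geq F_n(s)-\varepsilon_n$, and subtracting proves the second.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We showed that both error constants of $g_n$ follow from the triangular shape of the vertical slices of the error. The argument uses only the affinity of $xy$ in each variable and the two roots of a quadratic. It does not address the conjecture of \cite{PUIP} that $g_n$ achieves the best trade-off between accuracy and number of pieces, which would require a lower bound over all competing partitions.

\end{document}
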